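\documentclass[a4paper,12pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{open}[theorem]{Open problem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\PP}{\mathbf P}
\newcommand{\EE}{\mathbf E}
\newcommand{\bt}{\bar t}

\begin{document}

\title{\textbf{A dense set of phase transitions for Minesweeper}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study optimal play in Minesweeper when each cell of a large rectangular grid holds a mine independently with a fixed probability $p$. The best winning probability decays exponentially in the area, at a rate $I(p)$. There is a critical density $p_c\in(2/3,9/10]$: the clues improve on a blind guess by a bounded factor above $p_c$, and by an exponential factor below it. We prove that $I$ fails to be differentiable at every algebraic $p<p_c$, and that for small $p$ it is differentiable exactly at the transcendental numbers. When the number of mines is prescribed, the rate is a $C^1$ function of the density with uncountably many points of non-analyticity.
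\end{abstract}

{\small\noindent\textbf{Keywords:} Minesweeper, phase transition, optimal play, pattern theorem, devil's staircase}

\section{Introduction}

In Minesweeper, mines are hidden under some cells of a rectangular grid. The player reveals cells one at a time. Revealing a mine loses the game, while revealing an empty cell shows how many mines touch it. The game is won once every empty cell has been revealed.

The worst-case complexity of the game is well understood. Consistency of a position is NP-complete~\cite{Kaye}, inference is coNP-complete~\cite{SSR,MIT}, and maximizing the winning probability is PSPACE-complete~\cite{deBondt}. For random instances, Louf~\cite{Louf} showed that on a large square grid with $n$ cells, the best winning probability drops from $1$ to $0$ at mine density of order $n^{-1/6}$. This is when the smallest \emph{ambiguous patterns}, which force a guess, start to appear.

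The game is played at constant density, however, and there ambiguous patterns are everywhere. In this regime, Mossel~\cite{Mossel} studied whether the player can find an infinite path of empty cells. Dempsey and Guinn~\cite{DG} observed experimentally that the fraction of mines found by pure deduction collapses between densities $0.2$ and $0.3$. Neither work addresses the probability that a player who guesses optimally clears the whole grid. We show that this probability undergoes a phase transition at each of a dense set of densities below a critical value.

Let $G$ be an $a\times b$ grid and let $n=ab$. Write $W(G,p)$ for the maximum, over all algorithms, of the probability of winning on $G$ when each cell holds a mine independently with probability $p$. Betting blindly that every cell is a mine gives $W(G,p)\ge p^n$.

\begin{theorem}\label{thm_main}
There is a continuous function $I:(0,1)\to(0,\infty)$ such that, for every fixed $p\in(0,1)$,
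\[\log W(G,p)=-nI(p)+O(a+b).\]
Moreover, there are constants $p_c\in(2/3,9/10]$ and $p_0\in(0,p_c)$ with the following properties.
\begin{enumerate}
\item[(i)] If $p>p_c$ then $W(G,p)=\Theta(p^n)$, so that $I(p)=\log(1/p)$. If $p<p_c$ then $I(p)<\log(1/p)$.
\item[(ii)] If $p<p_c$ is \textbf{algebraic}, then $I$ is not differentiable at $p$.
\item[(iii)] If $p<p_0$ is \textbf{transcendental}, then $I$ is differentiable at $p$.
\end{enumerate}
The implicit constants depend only on $p$.
\end{theorem}

In the language of statistical physics, there is a freezing transition at $p_c$, and a first-order transition at every algebraic density below it. The constant $p_0$ given by the proof is very small. We stress that $p_c$ is not the transition observed in~\cite{DG}, which concerns play without guessing and about which we prove nothing.

In the computer game the number of mines is prescribed and shown to the player. Let $W^{\#}(G,m)$ be the best winning probability when $m$ mines are placed uniformly at random, and let $H(\rho)=-\rho\log\rho-(1-\rho)\log(1-\rho)$.

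\begin{theorem}\label{thm_fixed}
There is a concave $C^1$ function $s$ on $(0,1)$ such that, if $a,b\to\infty$ and $m/n\to\rho\in(0,1)$, then
\[\frac1n\log W^{\#}(G,m)\to s(\rho)-H(\rho).\]
The derivative $s'$ is a devil's staircase: it is continuous, monotone and not constant, but it is locally constant on a dense open set. The densities at which $s-H$ is not analytic form an uncountable nowhere dense set, which has no isolated point and accumulates at $0$.
\end{theorem}

The singularities come from ambiguous patterns in which two guesses are exactly equally good at density $p$. We construct such a pattern for every algebraic $p$. This is analogous to the way finite structures create a dense set of atoms in the spectrum of percolation clusters~\cite{CCFST}, and an atom at every totally real algebraic integer for sparse random graphs~\cite{Salez}. There is an additional difficulty here. Winning is exponentially unlikely, so the boards won by an optimal player are far from typical, and we have no description of optimal play. We must nevertheless show that the player meets our pattern a linear number of times, and recognizes it before guessing inside it. The statement that does this (Proposition~\ref{prop_pattern}) plays the role of Kesten's pattern theorem for self-avoiding walks~\cite{Kesten}.

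Section~\ref{sec_def} turns optimal play into an extremal problem about families of boards. The ambiguous patterns are built in Section~\ref{sec_patterns}. Section~\ref{sec_proof} contains the proof of Theorem~\ref{thm_main}, and Section~\ref{sec_fixed} that of Theorem~\ref{thm_fixed}.

\section{Definitions}\label{sec_def}

The rules are those of~\cite{Louf}. Cells are points of $\Z^2$, and $d$ is the $\ell^\infty$ distance. The \emph{neighborhood} $N(c)$ is the $3\times3$ square centered at $c$, and $N(V)=\bigcup_{c\in V}N(c)$. We say that $c$ \emph{sees} the cells of $N(c)$. A \emph{mine assignment} is a function $M:\Z^2\to\{0,1\}$, where $1$ stands for a mine and $0$ for an empty cell. The \emph{clue} of $c$ is $M[c]=\sum_{c'\in N(c)}M(c')$.

For a grid $G$, let $\Omega_G$ be the set of assignments with a mine on every cell outside $G$. This padding adds known constants to the clues on the border, so it does not change the game. A \emph{grid state} $S$ is a set of \emph{revealed} cells of $G$, each with a clue. The other cells of $G$ are \emph{hidden}. We write $\Omega(S)$ for the set of $M\in\Omega_G$ in which the revealed cells are empty and have the given clues. A hidden cell is \emph{safe} if it is empty in every member of $\Omega(S)$.

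An \emph{algorithm} chooses a hidden cell as a function of the grid state. It \emph{solves} $M$ if, starting with no cell revealed, it reveals all the empty cells of $M$ before choosing any mine. In particular, the assignment with no empty cell is solved at time $0$. Randomized algorithms are mixtures of deterministic ones and do no better.

A \emph{family} is a finite set of assignments that agree outside a finite set of cells. A cell \emph{splits} a family if it is empty in all members and its clue is not the same in all members. A family is \emph{solvable} if each of its subfamilies with at least two members is split by some cell.

Throughout the paper we use the parameters
\[\lambda=\frac{1-p}{p},\qquad x=\frac1\lambda,\qquad \theta=\log\lambda.\]
Let $k(M)$ be the number of empty cells of $M\in\Omega_G$. The \emph{weight} of $\F\subset\Omega_G$ is $w(\F)=\sum_{M\in\F}\lambda^{k(M)}$, so that $\F$ has probability $p^nw(\F)$. For $\Omega\subset\Omega_G$, set
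\[Z(\Omega)=\max\{w(\F):\F\subset\Omega\text{ solvable}\},\]
and call a solvable subfamily \emph{optimal} if it attains the maximum. Since subfamilies of solvable families are solvable, $Z$ is monotone and subadditive. We write $Z(G)$, or $Z_\theta(G)$, for $Z(\Omega_G)$. Finally, $\nu_k(G)$ is the largest size of a solvable subfamily of $\Omega_G$ whose members all have exactly $k$ empty cells.

\begin{lemma}\label{lem_families}
We have $\nu_k(G)\le9^k$, $W^{\#}(G,m)=\nu_{n-m}(G)/\binom nm$, and
\[Z(G)\le p^{-n}W(G,p)\le\sum_{k=0}^n\nu_k(G)\lambda^k\le(n+1)Z(G).\]
\end{lemma}

\begin{proof}
If $\F$ is solvable, the following algorithm solves all its members. As long as $\F\cap\Omega(S)$ has at least two members, reveal a cell that splits it. When only one member is left, reveal its remaining empty cells.

Conversely, fix an algorithm and consider the assignments with $k$ empty cells that it solves. Each one is determined by the sequence of $k$ clues observed, so there are at most $9^k$ of them. Given two or more of them, consider the first step at which their sequences do not all agree. The cell revealed at that step is the same for all of them, and it splits them. Hence these assignments form a solvable family. All the claims follow.
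\end{proof}

\section{Ambiguous patterns with prescribed weights}\label{sec_patterns}

Louf asked what ambiguous patterns look like in general~\cite[Open problem~10]{Louf}. We show that they can force a choice between any two polynomial weights, in a position that the player reaches by deduction alone.

Given a family, we call a cell \emph{fixed} if it has the same value in all members, and \emph{variable} otherwise. When $M$ has finitely many mines, $|M|$ denotes their number.

\begin{proposition}\label{prop_gadget}
Let $P,Q$ be nonzero polynomials with nonnegative integer coefficients and no constant term. There are a rectangle $R$, an integer $m_0$, and a family $\Gamma=\Gamma_P\sqcup\Gamma_Q$ of assignments with no mine outside $R$, such that:
\begin{enumerate}
\item[(a)] No variable cell lies on the border of $R$, and each fixed empty cell has the same clue in all members of $\Gamma$.
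\item[(b)] The fixed empty cells of $N(R)$ can be listed as $c_1,c_2,\dots$ so that the following holds for \textbf{every} assignment $M$ with no mine at distance $1$ or $2$ from $R$. If $c_1,\dots,c_{i-1}$ are empty in $M$ and have the same clues as in $\Gamma$, then $c_i$ is empty in $M$. If all the listed cells are empty and have the same clues as in $\Gamma$, then $M$ agrees on $R$ with a member of $\Gamma$.
\item[(c)] A subfamily of $\Gamma$ is solvable if and only if it is contained in $\Gamma_P$ or in $\Gamma_Q$.
\item[(d)] $\sum_{M\in\Gamma_P}X^{|M|}=X^{m_0}P(X)$ and $\sum_{M\in\Gamma_Q}X^{|M|}=X^{m_0}Q(X)$.
\end{enumerate}
\end{proposition}

The construction uses the period-three wire of Kaye~\cite{Kaye}. Circuits that the player can uncover from the outside, and in which a correct guess unlocks further information, appear in the work of de Bondt~\cite{deBondt}. There the number of mines is kept independent of the hidden bits, whereas we need to prescribe how it varies.

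\subsection{Proof of Proposition~\ref{prop_gadget}}

\paragraph{The construction.}
The rectangle $R$ has four rows. We call the two middle rows \emph{tracks} and the two outer rows \emph{masks}. The tracks are assembled from three tiles. Their entries are values of the assignment, not clues, and $\bt=1-t$:
\[
\mathsf A(t)=\left[\begin{array}{ccc}\bt&t&1\\1&1&1\end{array}\right],\qquad
\mathsf V(t,y)=\left[\begin{array}{cccccc}\bt&t&1&\bt&t&1\\1&1&1&1&y&0\end{array}\right],
\]
\[
\mathsf T(t)=\left[\begin{array}{cccccccccc}\bt&0&t&\bt&1&t&0&\bt&t&1\\1&1&1&1&\bt&0&1&1&1&1\end{array}\right].
\]

Write $P=X^{m_1}+\dots+X^{m_r}$ with $1\le m_1\le\dots\le m_r$. Define integers $q_i\ge0$ by
\[q_1+\dots+q_j=m_j-\mathbf 1_{j<r}\qquad(1\le j\le r),\]
and note that $q_r\ge1$. Given bits $t_1\le\dots\le t_r$, set $y_i=t_{i+1}-t_i$. The right half of the tracks is the concatenation
\[\mathsf A(t_1)\ \mathsf T(t_1)^{q_1}\ \mathsf V(t_1,y_1)\ \mathsf T(t_2)^{q_2}\ \mathsf V(t_2,y_2)\cdots\mathsf V(t_{r-1},y_{r-1})\ \mathsf T(t_r)^{q_r}.\]
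The left half is the mirror image of the same construction for $Q$, with bits $t'_1\le\dots\le t'_{r'}$. Between the two halves we put one central column, with $0$ in the upper track and $1$ in the lower track.

The members of $\Gamma$ correspond to all choices of bits with $t_1+t_1'=1$. Those with $t_1=0$ form $\Gamma_P$, and those with $t'_1=0$ form $\Gamma_Q$. The variable cells are exactly those that carry a letter.

It remains to fill the masks, which are the same in all members. The \emph{window} of a track cell is the sum of its value and the values of its left and right neighbors. The mask cell directly above an upper track cell, or directly below a lower track cell, is empty if that track cell's window is constant on $\Gamma$. Otherwise it is a mine.

\paragraph{Proof of (a).}
The masks and the two end columns are fixed, so no cell outside $R$ sees a variable cell. Empty mask cells have constant clues by construction. For the fixed empty cells of the tracks, we list the variable cells that they see, treating the right half only:
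\begin{itemize}
\item the central $0$ sees $\bt_1$ and $\bt'_1$;
\item each of the three zeros of $\mathsf T(t)$ sees one $t$ and one $\bt$;
\item the zero of $\mathsf V(t_i,y_i)$ sees $t_i$, $y_i$ and $\bt_{i+1}$.
\end{itemize}
In each case the sum is $1$.

\paragraph{Proof of (b).}
We describe the deductions in order, assuming at each stage that the clues seen so far are those of $\Gamma$.

First reveal the cells at distance $1$ from $R$. Their clues give the sum of any three consecutive cells in the row of each mask. Since these rows are empty just to the left of $R$, this determines the masks from left to right. Next reveal the empty mask cells. We learn that every window that is constant on $\Gamma$ has the same value in $M$ as in $\Gamma$.

In the lower track, each maximal run of fixed cells contains three consecutive mines, and the windows contained in the run are constant. A window equal to $3$ determines its three cells. Sliding it in both directions determines the whole run.

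In the upper track, consider four consecutive cells of the form $u,\bt,t,u'$ or $u,t,\bt,u'$, with $u,u'$ fixed. The windows of the two middle cells are constant, and their difference gives $u'-u$. If this difference is $\pm1$, it determines both $u$ and $u'$. This settles the central cell and all the fixed upper cells of $\mathsf A$ and $\mathsf T$. If the difference is $0$, then $u$ determines $u'$. Moving away from the center, this settles the fixed upper cells of the tiles $\mathsf V$.

All fixed cells of $M$ are now known to be as in $\Gamma$, and we reveal the empty ones. Consider the variable cells of the upper track in the tiles with index $i$. Any two successive ones lie in a constant window whose third cell is fixed. Their values therefore alternate, and are as drawn for some bit $t_i$. The lower zero of each tile $\mathsf T(t_i)$ forces the lower variable cell to be $\bt_i$. The zero of $\mathsf V(t_i,y_i)$ forces $y_i=t_{i+1}-t_i$, and hence $t_i\le t_{i+1}$. The left half is treated in the same way, and the central $0$ gives $t_1+t'_1=1$. Thus $M$ agrees on $R$ with a member of $\Gamma$.

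\paragraph{Proof of (c).}
We have $\Gamma_P=\{M_1,\dots,M_r\}$, where in $M_j$ the bits $t_1,\dots,t_j$ are $0$ and all other bits $t_i$, $t'_i$ are $1$. Take a subfamily with at least two members, and let $j<r$ be its smallest index. The cell directly above $y_j$ carries $t_j$, so it is empty in the whole subfamily. Its clue is a constant plus $y_j$, and $y_j=1$ only in $M_j$. So this cell splits the subfamily. Hence $\Gamma_P$ is solvable, and so is $\Gamma_Q$ by symmetry.

Now let $M\in\Gamma_P$ and $M'\in\Gamma_Q$. We check that no cell splits $\{M,M'\}$. By (a) and symmetry, it is enough to consider a variable cell $c$ in the right half that is empty in both. In $M'$ all the $t_i$ equal $1$, so $c$ carries some $y_i$ or some $\bt_i$. In the first case, the other variable cells seen by $c$ are one $t_i$ and one $\bt_i$. In the second case, both assignments have $t_i=1$, and $y_i=0$ if $i<r$, while $c$ sees no letters other than $t_i,\bt_i,y_i$. In both cases $M[c]=M'[c]$.

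\paragraph{Proof of (d).}
Up to additive constants, the tiles $\mathsf A(t)$, $\mathsf T(t)$ and $\mathsf V(t,y)$ contain $0$, $\bt$ and $y$ mines respectively. Let $m_0$ be the number of mines in $R$ obtained by formally setting all the $t_i$ and $t'_i$ to $1$. Then
\[|M_j|=m_0+q_1+\dots+q_j+\mathbf 1_{j<r}=m_0+m_j.\]
The same computation applies to $\Gamma_Q$.\qed

\subsection{Discussion}

Once the fixed empty cells are revealed, the player must commit to $\Gamma_P$ or to $\Gamma_Q$, and the chances of these two options are in the ratio $P(x):Q(x)$. For instance, with $P=2X^2$ and $Q=X$, the better option changes at $x=1/2$, that is, at $p=1/3$. At this density the two options are equally good, although they bet on different numbers of mines. This is the source of a corner of $I$.

An exact tie between distinct integer polynomials can only occur at an algebraic density. Theorem~\ref{thm_main}(iii) says that at low density there are no other corners. At higher densities, collective effects might create some.

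\begin{open}
Is $I$ differentiable at every transcendental $p<p_c$? Is it differentiable at $p_c$?
\end{open}

\section{Proof of the main theorem}\label{sec_proof}

\subsection{Preliminaries}

We need three operations on families. If a cell $c$ is empty in every member of $\Omega$, we call the sets $\Omega^{c,v}=\{M\in\Omega:M[c]=v\}$ the \emph{fibers} of $\Omega$ at $c$. A subset of $\Omega$ is \emph{reachable} if it is obtained from $\Omega$ by passing to a fiber finitely many times. At each step, the cell used must be empty in all members of the current set.

\begin{lemma}\label{lem_split}
If $c$ is empty in every member of $\Omega$, then any union of solvable families, one in each fiber at $c$, is solvable, and $Z(\Omega)=\sum_vZ(\Omega^{c,v})$. If $\Omega'\subset\Omega$ is reachable, then
\[Z(\Omega)=Z(\Omega')+Z(\Omega\setminus\Omega'),\]
and every optimal $\F\subset\Omega$ satisfies $w(\F\cap\Omega')=Z(\Omega')$.
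\end{lemma}

\begin{proof}
A subfamily of the union either lies in one fiber or is split by $c$. This gives the first statement. By iteration, $Z(\Omega)$ equals $Z(\Omega')$ plus the sum of $Z$ over the discarded fibers. By subadditivity this is at least $Z(\Omega')+Z(\Omega\setminus\Omega')$, which in turn is at least $Z(\Omega)$. An optimal family must then attain the maximum on both parts.
\end{proof}

Next, let $V_1,\dots,V_j$ be disjoint finite sets of cells. Let $\Omega=\Omega_1\times\dots\times\Omega_j$ be a family whose members are fixed outside the $V_i$, and whose restrictions to the $V_i$ range independently over sets $\Omega_i$. We call this product \emph{separated} if every cell that sees two of the $V_i$ is a mine in all of $\Omega$. In this case, whether a subset of $\Omega_i$ is solvable does not depend on how the other coordinates are frozen. We define $Z(\Omega_i)$ by counting weights on $V_i$ only.

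\begin{lemma}\label{lem_product}
In a separated product, a product of solvable families is solvable, and a product of optimal families is optimal.
\end{lemma}

\begin{proof}
Take a subfamily of a product of solvable families, with at least two members. One of its projections has at least two members. A cell that splits this projection sees no other $V_i$, so it splits the subfamily.

We may ignore the constant weight of the cells outside the $V_i$. It remains to show that $w(\F)\le\prod_iZ(\Omega_i)$ for every solvable $\F\subset\Omega$. We use induction on $|\F|$, the case $|\F|\le1$ being clear. We may shrink each $\Omega_i$ to the projection of $\F$. A cell $c$ that splits $\F$ sees exactly one of the sets, say $V_1$, and it is empty throughout $\Omega$. By induction,
\[w(\F^{c,v})\le Z(\Omega_1^{c,v})\prod_{i\ge2}Z(\Omega_i).\]
Summing over $v$ and using Lemma~\ref{lem_split} finishes the proof.
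\end{proof}

To \emph{overwrite} a finite set $V$ is to replace the values on $V$ by prescribed ones, the same for all assignments. Set $\kappa=2^{25}\max(\lambda,1/\lambda)$.

\begin{lemma}\label{lem_surgery}
Let $\F$ be solvable. If its members agree on $N(N(V))$, then overwriting $V$ is injective on $\F$ and gives a solvable family. In general, the image of $\F$ contains a solvable family of weight at least $\kappa^{-|V|}w(\F)$.
\end{lemma}

\begin{proof}
In the first case the cells of $N(V)$ have constant clues on $\F$. Hence a cell that splits a subfamily does not see $V$, and it still splits the subfamily after overwriting. In general, partition $\F$ according to the values on $N(N(V))$. There are at most $2^{25|V|}$ classes, and we apply the first case to the heaviest one.
\end{proof}

\begin{proposition}\label{prop_limit}
The limit $\phi(\theta)=\lim_{a,b\to\infty}\frac1n\log Z_\theta(G)$ exists, and for every $a\times b$ grid $G$,
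\begin{equation}\label{eq_limit}
\log Z_\theta(G)\le(a+1)(b+1)\phi(\theta)\le\log Z_\theta(G)+(a+b+1)\log\kappa.
\end{equation}
The function $\phi$ is convex, nondecreasing and $1$-Lipschitz, and $\phi(\theta)\ge\max(0,\theta)$.
\end{proposition}

\begin{proof}
Fix $G$, and let $G'$ be a grid with $n'$ cells whose sides tend to infinity. Place in $G'$ a number $j\sim n'/((a+1)(b+1))$ of translates of $G$, at mutual distance at least $2$. There remain $j(a+b+1)+o(n')$ cells. The assignments with mines on all these cells form a separated product. By Lemmas~\ref{lem_product} and~\ref{lem_surgery},
\[Z(G)^j\le Z(G')\le\kappa^{j(a+b+1)+o(n')}Z(G)^j.\]
So \eqref{eq_limit} holds with $\phi$ replaced by either the lower or the upper limit. Letting $a,b\to\infty$ shows that these coincide. The last properties hold for each function $\frac1n\log Z_\theta(G)$, and they pass to the limit.
\end{proof}

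We now define
\begin{equation}\label{eq_I}
I(p)=\log\frac1p-\phi\Big(\log\frac{1-p}p\Big).
\end{equation}
This function is continuous. Lemma~\ref{lem_families} and \eqref{eq_limit} give $\log W(G,p)=-nI(p)+O(a+b)$.

To see that $I(p)>0$, take $\lfloor a/3\rfloor\lfloor b/3\rfloor$ disjoint $3\times3$ squares in $G$. Condition on all cells except the centers of those squares whose eight outer cells are mines. No cell splits two completions, so a solvable family contains at most one completion. Averaging, we get
\[p^nZ(G)\le\big(1-p^8\min(p,1-p)\big)^{\lfloor a/3\rfloor\lfloor b/3\rfloor}.\]

\begin{remark}
The proof of Proposition~\ref{prop_limit} gives, for fixed $p$ and $\eps>0$, a linear time algorithm that wins with probability at least $e^{-n(I(p)+\eps)}$ when $a,b$ are large. It plays an optimal family in each of many blocks of a large constant size, and bets that the other cells are mines.
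\end{remark}

\subsection{Above criticality}\label{sec_above}

We prove Theorem~\ref{thm_main}(i). Set
\[\mu=\sup_{G,\ k\ge1}\nu_k(G)^{1/k},\qquad p_c=\frac{\mu}{1+\mu},\qquad\theta_c=-\log\mu.\]
If $\lambda\mu\le1$, then $Z(G)\le n+1$ by Lemma~\ref{lem_families}, so $\phi(\theta)=0$. Conversely, if $\phi(\theta)=0$, then \eqref{eq_limit} gives $Z(G)=1$ for \emph{every} $G$. Hence $\nu_k(G)\lambda^k\le1$ for all $G$ and $k$, that is, $\lambda\mu\le1$. By \eqref{eq_I}, we have $I(p)<\log(1/p)$ exactly when $p<p_c$. For $p>p_c$, Lemma~\ref{lem_families} gives
\[p^n\le W(G,p)\le\frac{p^n}{1-\lambda\mu}.\]

The same lemma gives $\mu\le9$, so $p_c\le9/10$. For the lower bound, take the $1\times4$ grid and the five assignments whose sets of empty cells are
\[\{2\},\quad\{2,3\},\quad\{2,3,4\},\quad\{1,2,3\},\quad\{1,2,3,4\}.\]
This family is solvable: reveal cell $2$ and then, if needed, cell $3$. Its weight at $\lambda=1/2$ is $17/16>1$. Therefore $\mu>2$ and $p_c>2/3$.

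\subsection{Below criticality}

We prove Theorem~\ref{thm_main}(ii). Fix an algebraic $p<p_c$, so that $x>0$ is algebraic. Multiply the minimal polynomial of $x$ by $X$, clear denominators, and write the result as $P-Q$ by separating positive and negative coefficients. Since $x$ is a positive simple root, $P$ and $Q$ are nonzero and
\[P(x)=Q(x),\qquad\Delta:=\frac{xP'(x)}{P(x)}-\frac{xQ'(x)}{Q(x)}\ne0.\]
Let $R$ and $\Gamma$ be given by Proposition~\ref{prop_gadget}. By (c) and (d), both $\Gamma_P$ and $\Gamma_Q$ are optimal in $\Gamma$. Their weighted mean numbers of mines differ by $\Delta$.

\paragraph{Boxes and slots.}
Fix a large integer $\ell$, and let $G$ be a square tiled by $\ell\times\ell$ \emph{boxes}. For a box $B$, let $B'$ be $B$ without its border cells, and let $B''$ be $B'$ without its border cells. In each box choose two translates of $N(R)$, called \emph{slots}, at distance at least $3$ from each other and from the complement of $B''$. We regard $\Gamma$ as a family of fillings of each slot.

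A grid state $S$ \emph{displays} a slot if every member of $\Omega(S)$ fills it with a member of $\Gamma$, and the revealed cells of the slot are exactly its fixed empty cells. If $S$ displays $j$ slots, then by (a) we have a separated product
\[\Omega(S)=\Gamma^j\times\Omega'.\]
Its factors live on the variable cells of each displayed slot, and on the cells of $G$ outside these slots. In particular, no hidden cell of a displayed slot is safe.

\paragraph{Two optimal families.}
We build a tree of grid states, rooted at the state with no revealed cell. It describes an optimal player who always makes safe moves first and leaves the displayed slots for the end. At a node $S$, we apply the first possible rule:
\begin{enumerate}
\item Select a safe hidden cell.
\item Select a hidden cell, outside the displayed slots, that is empty in all members of some optimal subfamily of $\Omega(S)$.
\item Declare $S$ a leaf.
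\end{enumerate}
The children of $S$ are obtained by revealing the selected cell, with each clue that is possible in $\Omega(S)$. A displayed slot stays displayed in all descendants. Under both rules 1 and 2, the selected cell is empty throughout an optimal subfamily. By Lemma~\ref{lem_split},
\begin{equation}\label{eq_tree}
Z(\Omega(S))=\sum_{S'\text{ child of }S}Z(\Omega(S')).
\end{equation}

Let $S$ be a leaf displaying $j$ slots. By Lemma~\ref{lem_product}, $\Omega(S)$ has an optimal subfamily $\Gamma_P^j\times\F'$. A cell that splits $\F'$ would be hidden. It would also lie outside the displayed slots, because the hidden cells of a displayed slot see only that slot. Rule 2 would then apply. Hence $\F'$ has a single member. By rule 2 again, this member has a mine on every hidden cell outside the displayed slots. The family $\Gamma_Q^j\times\F'$ is optimal as well.

Let $\F_P$ be the union of the families $\Gamma_P^j\times\F'$ over all leaves, and define $\F_Q$ in the same way. For each node $S$, the set $\F_P\cap\Omega(S)$ is the union over the leaves below $S$. By \eqref{eq_tree}, Lemma~\ref{lem_split} and induction from the leaves, it is optimal in $\Omega(S)$. The same holds for $\F_Q$. In particular, both families are optimal in $\Omega_G$.

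Let $\PP$ be the probability measure on $\F_P$ proportional to the weight, and let $\EE$ be its expectation. Each $M\in\F_P$ follows one branch of the tree.

\begin{proposition}[Pattern theorem]\label{prop_pattern}
There is $\delta>0$, independent of $G$, such that for every box $B$,
\[\PP(\text{the leaf of $M$ displays a slot of }B)\ge\delta\,\PP(M\text{ has an empty cell in }B).\]
\end{proposition}

This is the combination of the next two lemmas. The first produces a large empty region, and the second uses that region to produce a displayed slot. Let $E$ be the event that $M$ has no mine in $B'$, and set $\eps=\kappa^{-\ell^2}$.

\begin{lemma}\label{lem_empty}
With $\eps'=(1+1/\eps)^{-10^{\ell^2}}$, we have $\PP(E)\ge\eps'\,\PP(M\text{ has an empty cell in }B)$.
\end{lemma}

\begin{proof}
At a leaf, every empty cell of $M$ is revealed or lies in a displayed slot. So if $M$ has an empty cell in $B$, its branch reveals a cell of $B$. Let $S$ be a node at which no cell of $B$ is revealed and the selected cell $c$ lies in $B$. A branch contains at most one such node. It therefore suffices to show that $g:=\PP(E\mid\Omega(S))$ is at least $\eps'$.

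List $B'\cup\{c\}$ as $c_1=c,c_2,\dots$, so that each cell after the first is seen by an earlier one. Let $\sigma_i(M)$ be the number of mines in $N(c_i)\setminus B'$. The vector $\sigma(M)=(\sigma_i(M))_i$ takes at most $10^{\ell^2}$ values, which we order lexicographically. For each value $\sigma$, let
\begin{align*}
\Omega_\sigma&=\{M\in\Omega(S):M(c)=0,\ \sigma(M)\ge\sigma\},\\
\Omega^0_\sigma&=\{M\in\Omega_\sigma:\sigma(M)=\sigma,\ M\text{ has no mine in }B'\}.
\end{align*}

We claim that $\Omega_\sigma^0$ is reachable in $\Omega_\sigma$, by imposing $M[c_i]=\sigma_i$ for $i=1,2,\dots$ in turn. Suppose that the conditions before step $i$ force, for every $j<i$, that $\sigma_j(M)=\sigma_j$ and that $N(c_j)\cap B'$ has no mine. Then $c_i$ is empty, and the lexicographic order gives $\sigma_i(M)\ge\sigma_i$. The condition $M[c_i]=\sigma_i$ thus holds exactly when $\sigma_i(M)=\sigma_i$ and $N(c_i)\cap B'$ has no mine. The claim follows by induction.

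Write $\F=\F_P\cap\Omega(S)$ and $\pi_\sigma=\PP(\sigma(M)=\sigma\mid\Omega(S))$. The cell $c$ is empty throughout $\F$, and no revealed cell of $S$ sees $B'$. So overwriting $B'$ with empty cells maps $\{M\in\F:\sigma(M)=\sigma\}$ into $\Omega^0_\sigma$. By the optimality of $\F$ and Lemmas~\ref{lem_split} and~\ref{lem_surgery},
\begin{align*}
w(\F)\ge Z(\Omega_\sigma)&=Z(\Omega_\sigma^0)+Z(\Omega_\sigma\setminus\Omega_\sigma^0)\\
&\ge\eps\pi_\sigma w(\F)+w\big(\F\cap(\Omega_\sigma\setminus\Omega_\sigma^0)\big).
\end{align*}
A member of $\F$ outside $\Omega_\sigma\setminus\Omega^0_\sigma$ either belongs to $E$ or has $\sigma(M)<\sigma$. Therefore
\[\eps\pi_\sigma\le g+\sum_{\sigma'<\sigma}\pi_{\sigma'}.\]
Start from $g$ and add the numbers $\pi_\sigma$ in increasing order of $\sigma$. Each addition multiplies the total by at most $1+1/\eps$, and the final total is $g+1$. Hence $g\ge\eps'$.
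\end{proof}

\begin{lemma}\label{lem_display}
We have $\PP(\text{the leaf of $M$ displays a slot of }B)\ge\eps\,\PP(E)$.
\end{lemma}

\begin{proof}
On $E$, no slot of $B$ is displayed, so the branch reveals all of $B''$, and all these cells have clue $0$. Let $S$ be a node at which a first cell $c$ of $B''$ has just been revealed, with clue $0$. As before, it suffices to prove the inequality conditionally on $\Omega(S)$.

One of the two slots of $B$, say $\Sigma$, is at distance at least $2$ from $c$. No revealed cell of $S$ sees $\Sigma$. Let $\Omega_1$ be the set of $M\in\Omega(S)$ that fill $\Sigma$ with a member of $\Gamma$ and have no mine in $B'\setminus\Sigma$.

This set is reachable in $\Omega(S)$. Indeed, $B''\setminus\Sigma$ is connected and contains $c$, so we can impose the clue $0$ on its cells one after another. This says exactly that $B'$ has no mine outside the copy of $R$ in $\Sigma$. We then impose the clues of $\Gamma$ along the list in Proposition~\ref{prop_gadget}(b), and what remains is $\Omega_1$.

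Overwriting $\Sigma$ with a member of $\Gamma$ maps $\F_P\cap\Omega(S)\cap E$ into $\Omega_1$. By Lemmas~\ref{lem_split} and~\ref{lem_surgery},
\[w(\F_P\cap\Omega_1)=Z(\Omega_1)\ge\eps\,w(\F_P\cap\Omega(S)\cap E).\]

It remains to check that the leaf of every $M\in\F_P\cap\Omega_1$ displays $\Sigma$. Follow the branch of $M$ from $S$ to the first node $S^*$ at which rule 1 does not apply. All the cells used above to reach $\Omega_1$ are revealed in $S^*$, since otherwise the first hidden one would be safe. So $\Omega(S^*)\subset\Omega_1$, and all the fixed empty cells of $\Sigma$ are revealed. As long as no variable cell of $\Sigma$ is revealed, (a) shows that we may refill $\Sigma$ in $M$ with any member of $\Gamma$ without changing a revealed clue. Hence no variable cell of $\Sigma$ becomes safe between $S$ and $S^*$, and none is revealed. Thus $S^*$ displays $\Sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}(ii)]
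Let $k_P=\EE[k(M)]$, and let $k_Q$ be the corresponding mean for $\F_Q$. Both families are solvable whatever the parameter, and optimal at $\theta$. By Jensen's inequality, for every real $h$,
\begin{equation}\label{eq_jensen}
\log Z_{\theta+h}(G)\ge\log Z_\theta(G)+\max(hk_P,hk_Q).
\end{equation}
Take $h=\theta_c-\theta$. Since $Z_{\theta_c}(G)=1$, we get, as $G$ grows,
\[k_P\ge\frac{\log Z_\theta(G)}{\theta-\theta_c}=\Big(\frac{\phi(\theta)}{\theta-\theta_c}+o(1)\Big)n.\]
Here $\phi(\theta)>0$, because $p<p_c$.

Let $J$ be the number of slots displayed at the leaf. Summing Proposition~\ref{prop_pattern} over the boxes gives $\EE[J]\ge\delta k_P/\ell^2$. Each leaf has the same weight in $\F_P$ and in $\F_Q$, so
\[|k_P-k_Q|=|\Delta|\,\EE[J]\ge\gamma n\]
for some $\gamma>0$ and all large $G$. Add \eqref{eq_jensen} for $h$ and for $-h$, divide by $n$, and let $G$ grow. We obtain
\[\phi(\theta+h)+\phi(\theta-h)-2\phi(\theta)\ge\gamma h\qquad\text{for all }h>0.\]
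So $\phi$ is not differentiable at $\theta$, and by \eqref{eq_I}, $I$ is not differentiable at $p$.
\end{proof}

\subsection{At low density}

We prove Theorem~\ref{thm_main}(iii). As in~\cite{Louf}, we let the cells with clue $0$ cut the grid into islands. At constant density the islands can be arbitrarily large. We handle them with the contour method of Pirogov--Sinai theory (see~\cite[Chapter~7]{FV}).

In this subsection assignments have finitely many mines. We identify an assignment with its set of mines $M$ and give it weight $x^{|M|}$. On any family this differs from our earlier weight only by normalization, so Lemmas~\ref{lem_split}--\ref{lem_surgery} still apply. For a finite set $U$, let
\[Y(U)=Z(\{M:N(M)\subset U\})\ge1.\]
For a square $G$, the number $\lambda^nY(G)$ is the maximal weight, in the earlier normalization, of a solvable subfamily of $\Omega_G$ with empty border cells. Lemma~\ref{lem_surgery}, applied to the border, gives
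\begin{equation}\label{eq_Y}
\phi(\theta)=\theta+\lim_{n\to\infty}\frac1n\log Y(G).
\end{equation}

\paragraph{Islands.}
We use the usual notions of $4$-connectivity (through sides) and $8$-connectivity (through sides or corners). A finite set is \emph{full} if its complement is $4$-connected. An \emph{island} is a nonempty full $8$-connected set $D$. Its \emph{boundary} $\partial D$ is the set of its cells that share a side with a cell of the complement $D^c$. Its \emph{interior} is the full set $D^-=D\setminus N(\partial D)$.

We use two standard facts of planar topology. A finite set is full if and only if its $8$-connected components are islands. The boundary of an island is $8$-connected (see e.g.~\cite{Timar}). Note that $\partial D$ determines $D$, and that $|D|\le|\partial D|^2$.

Call two islands \emph{compatible} if $d(\partial D,\partial F)\ge2$. This holds if and only if
\begin{equation}\label{eq_nest}
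d(D,F)\ge2,\quad\text{or}\quad D\subset F^-,\quad\text{or}\quad F\subset D^-.
\end{equation}
Each of these conditions clearly suffices. For the converse, note that a $4$-connected set avoiding $\partial F$ lies in $F$ or in $F^c$. This applies to $N(\partial D)$, and symmetrically to $N(\partial F)$ with respect to $D$. If $N(\partial D)\subset F$, then $F^c$ avoids $\partial D$, so $F^c\subset D^c$. It follows that $N(\partial F)\subset D^c$, and so $D\subset F^-$. The case $N(\partial F)\subset D$ is symmetric. In the remaining case, $N(D)$ avoids $\partial F$ and meets $F^c$, so $d(D,F)\ge2$.

For an island $D$, define
\[\zeta(D)=Z(\{M:\partial D\subset N(M)\subset D\}),\qquad K(D)=\frac{\zeta(D)}{Y(D^-)}.\]

\begin{lemma}\label{lem_polymer}
For every full set $U$, we have $Y(U)=\sum\prod_iK(D_i)$, where the sum is over all sets $\{D_i\}$ of pairwise compatible islands contained in $U$. Moreover, if $x\le1$ then $K(D)\le(2^{81}x^{1/9})^{|\partial D|}$.
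\end{lemma}

\begin{proof}
Let $O(M)$ be the infinite $4$-connected component of the set $N(M)^c$ of cells with clue $0$. Partition $\{M:N(M)\subset U\}$ according to $O(M)$. We claim that any subfamily meeting two classes is split. Let $O^*$ be the infinite $4$-connected component of the set of cells with clue $0$ in all its members. For some member $M$ we have $O^*\subsetneq O(M)$. Take a cell of $O(M)\setminus O^*$ sharing a side with a cell of $O^*$. It is empty in all members, and its clue is $0$ in $M$ but not in all members. This proves the claim, so $Y(U)$ is the sum of $Z$ over the classes.

The components $D_i$ of $O(M)^c$ are islands in $U$ at mutual distance at least $2$. Given such islands, the corresponding class consists of the unions $\bigcup_iM_i$ with $\partial D_i\subset N(M_i)\subset D_i$. This is a separated product over the sets $\{c:N(c)\subset D_i\}$. Lemma~\ref{lem_product} gives
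\[Y(U)=\sum\prod_i\zeta(D_i)=\sum\prod_iK(D_i)\,Y(D_i^-),\]
where the sums are over sets of islands in $U$ at mutual distance at least $2$. Expanding each $Y(D_i^-)$ by induction and using \eqref{eq_nest} proves the first statement.

For the bound, let $V=N(N(\partial D))$. Partition a family attaining $\zeta(D)$ according to the values on $N(N(V))$. There are at most $2^{81|\partial D|}$ classes. Every cell of $\partial D$ sees a mine, so every member has at least $|\partial D|/9$ mines in $V$. After these mines are removed, it satisfies $N(M)\subset D^-$. By the first part of Lemma~\ref{lem_surgery}, each class has weight at most $x^{|\partial D|/9}Y(D^-)$.
\end{proof}

We use the cluster expansion of Koteck\'y and Preiss~\cite{KP}, in the form given in~\cite[Chapter~5, Theorem~5.4]{FV}. Suppose that positive weights $\bar K$ satisfy, for every island $D$,
\begin{equation}\label{eq_KP}
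\sum_{F\text{ incompatible with }D}\bar K(F)e^{|\partial F|}\le|\partial D|.
\end{equation}
Then for $0\le K\le\bar K$, the logarithm of the sum in Lemma~\ref{lem_polymer} equals
\begin{equation}\label{eq_cluster}
\sum_{j\ge1}\ \sum_{D_1,\dots,D_j\subset U}u(D_1,\dots,D_j)\prod_{i=1}^jK(D_i).
\end{equation}
The coefficients $u$ depend only on which pairs are incompatible, and for every $D_1$,
\begin{equation}\label{eq_bound}
\sum_{j\ge1}j\sum_{D_2,\dots,D_j}|u(D_1,\dots,D_j)|\prod_{i=2}^j\bar K(D_i)\le e^{|\partial D_1|}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm_main}(iii)]
Define $\eta$, $x_0$ and $p_0$ by $64e\eta=1/10$, $2^{83}x_0^{1/9}=\eta$ and $p_0=x_0/(1+x_0)$. Set $\bar K(D)=\eta^{|\partial D|}$. At most $64^k$ islands have a boundary of size $k$ through a given cell, since an $8$-connected set of size $k$ is traced by a walk of fewer than $2k$ steps. The left side of \eqref{eq_KP} is therefore at most $9|\partial D|\sum_{k\ge1}10^{-k}=|\partial D|$, as required.

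Unless $\zeta(D)$ vanishes identically, both $\zeta(D)$ and $Y(D^-)$ are maxima of finitely many polynomials in $x$, with nonnegative integer coefficients and degree at most $|D|$. This has two consequences. First, $K(D)$ is differentiable at every transcendental $x$, because distinct integer polynomials take distinct values there. Second, $\log K(D)$ is $|D|$-Lipschitz in $\theta=-\log x$. Since $|D|\le|\partial D|^2\le4^{|\partial D|}$, Lemma~\ref{lem_polymer} shows that in the range $x\le x_0$, both $K(D)$ and its Lipschitz constant in $\theta$ are at most $\bar K(D)$.

Call an island \emph{anchored} if its lexicographically smallest cell is the origin. By \eqref{eq_bound} and the count above,
\begin{equation}\label{eq_sum}
\sum_{j\ge1}j\sum_{\substack{D_1,\dots,D_j\\D_1\text{ anchored}}}|u(D_1,\dots,D_j)|\prod_{i=1}^j\bar K(D_i)<\infty.
\end{equation}
A given tuple has $(1-o(1))n$ translates in a large square $G$, and never more than $n$. By \eqref{eq_Y}, \eqref{eq_cluster} and dominated convergence, for $x\le x_0$,
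\[\phi(\theta)=\theta+\sum_{j\ge1}\ \sum_{\substack{D_1,\dots,D_j\\D_1\text{ anchored}}}u(D_1,\dots,D_j)\prod_{i=1}^jK(D_i).\]
At a transcendental $x<x_0$, each term is differentiable in $\theta$. The Lipschitz constants of the terms are summable by \eqref{eq_sum}. Dominated convergence of the difference quotients shows that $\phi$ is differentiable at $\theta$. Hence $I$ is differentiable at $p$.
\end{proof}

\section{The game with a fixed number of mines}\label{sec_fixed}

We prove Theorem~\ref{thm_fixed} with
\[s(\rho)=\min_{\theta\in\mathbb R}\big(\phi(\theta)-(1-\rho)\theta\big).\]
The minimum exists because $\phi(\theta)\ge\max(0,\theta)$, and $s$ is concave.

\subsection{The winning rate}

Set $r=1-\rho$. By Lemma~\ref{lem_families} and Stirling's formula, we must show that $\frac1n\log\nu_{n-m}(G)\to s(\rho)$. The upper bound follows from $\nu_k(G)\le Z_\theta(G)e^{-k\theta}$.

For the lower bound, let $\Lambda$ be an $L\times L$ grid, let $A=(L+1)^2$, and assume that $L^2>rA$. Define
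\[\phi_L(\theta)=\frac1A\max_{0\le k\le L^2}\big(\log\nu_k(\Lambda)+k\theta\big),\qquad s_L=\min_\theta\big(\phi_L(\theta)-r\theta\big).\]
By Lemma~\ref{lem_families}, $\phi_L\to\phi$ pointwise. The functions $\phi_L$ are $1$-Lipschitz, so the convergence is locally uniform. The bound $\phi_L(\theta)\ge\max(0,\theta L^2/A)$ keeps the minimizers bounded. Hence $s_L\to s(\rho)$.

At a minimizer, the maximum defining $\phi_L$ is attained at indices $k_1\le rA\le k_2$, possibly equal. Writing $rA=\alpha k_1+(1-\alpha)k_2$ with $\alpha\in[0,1]$, we get
\[As_L=\alpha\log\nu_{k_1}(\Lambda)+(1-\alpha)\log\nu_{k_2}(\Lambda).\]

Fix $\eps\in(0,1)$, and place $(1-\eps+o(1))n/A$ translates of $\Lambda$ in $G$, at mutual distance at least $2$. In a fraction $\alpha+o(1)$ of them, use a largest solvable family with $k_1$ empty cells. In the others, use one with $k_2$ empty cells. This accounts for $(1-\eps)rn+o(n)$ empty cells. At least $\eps n-o(n)$ cells lie outside the blocks. Since $0<r<1$, we can give them fixed values so that the total number of empty cells is exactly $n-m$.

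The resulting product family is solvable, because the splitting cells of each factor lie in its block and see no other block. Its size is $\exp((1-\eps)s_Ln+o(n))$. Letting $\eps\to0$ and $L\to\infty$ gives the lower bound.

\subsection{The devil's staircase}

The function $\phi$ vanishes on $(-\infty,\theta_c]$. By Theorem~\ref{thm_main}(ii), it has a corner at every $\theta>\theta_c$ with $e^\theta$ algebraic. These points are dense in $[\theta_c,\infty)$, so $\phi$ is strictly convex there. The minimizer in the definition of $s(\rho)$ is therefore unique, and it is at least $\theta_c$. By Legendre duality, $s$ is differentiable, hence $C^1$, and
\[s'(\rho)=\theta\quad\Longleftrightarrow\quad\phi'_-(\theta)\le1-\rho\le\phi'_+(\theta).\]

Strict convexity and the Lipschitz bound give $0<\phi'_\pm<1$ on $(\theta_c,\infty)$. So the nonincreasing function $s'$ takes every value $\theta>\theta_c$, and it tends to $+\infty$ as $\rho\to0$. When $e^\theta$ is algebraic, it takes the value $\theta$ on an interval of positive length. By the intermediate value theorem, every open subinterval of $(0,1)$ contains an open interval on which $s'$ is constant.

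Let $\mathcal C$ be the set of points near which $s'$ is not constant. We have just shown that its complement is open and dense. By continuity of $s'$, it has no isolated point. Outside $\mathcal C$, the function $s'$ takes only countably many values, whereas it takes uncountably many on each interval $(0,\eps)$. Hence $\mathcal C\cap(0,\eps)$ is uncountable for every $\eps>0$.

Finally, $s$ is affine near each point outside $\mathcal C$. If $s$ is analytic on an open interval, then $s''$ vanishes on a subinterval and hence on the whole interval, which therefore avoids $\mathcal C$. Since $H$ is analytic, $\mathcal C$ is exactly the set of densities at which $s-H$ is not analytic. This completes the proof of Theorem~\ref{thm_fixed}.\qed

\end{document}
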